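# A split exponential iterative method for nonsmooth equations with roots on the boundary or at infinity

Claude

*Autonomous unpublished manuscript*

**Summary**

The exponential Newton method has been stated to converge superlinearly at every semismooth, BD-regular root. We show that this fails whenever such a root is strongly semismooth and has a zero component: from a set of starting points of density one, the error ratio tends to $1/e$. We then modify the exponent, keeping one function value and one element of the B-differential per step. The new method has the stated rates under the original hypotheses, from all nearby points without zero components. Our main theorem covers equations $F(x)=G(x^A)=0$, where $G$ is semismooth and $x^A$ is a vector of monomials with *unknown real* exponents. It requires regularity only along the monomials that do not vanish at the root, and Hölder growth in the others. The root may be singular or at infinity, and $F$ need not be Lipschitz near it. Locally, the residuals converge R-superlinearly, and R-quadratically if $G$ is strongly semismooth.

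**KEYWORDS**

B-differential, exponential method, monomial change of variables, semismoothness, singular root, superlinear convergence

## 1 | INTRODUCTION

Our subject is the system

$$F(x)=0 \tag{1}$$

of $n$ equations in $n$ unknowns, where $F$ is locally Lipschitz on an open subset of $R^n$. Building on a scalar formula of Chen and Li [1], Śmietański [2] proposed the iteration

$$V_kh^{(k)}=-F(x^{(k)}),\qquad x_i^{(k+1)}=x_i^{(k)}\exp\big(h_i^{(k)}/x_i^{(k)}\big),\qquad V_k\in\partial_BF(x^{(k)}). \tag{2}$$

Theorem 1 of [2] asserts that (2) has the local rates of the generalized Newton method [3, 4]: superlinear at a semismooth, BD-regular root $x^*$, and quadratic under strong semismoothness. An inexact version appeared in [5].

Iteration (2) is Newton's method in the variables $\log|x_i|$. Burachik et al. [6] proved quadratic convergence of such transformed methods for smooth $F$, provided that the transformation is a diffeomorphism near $x^*$. This excludes roots with zero components, and there the assertion of [2] is false. Already for $F(x)=x$, formula (2) reads $x^{(k+1)}=x^{(k)}/e$.

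Other methods treat some degenerate roots. Charisopoulos and Davis [7] obtain superlinear convergence for Lipschitz semismooth problems under a linear error bound, with up to $n$ evaluations per step. For singular roots of polynomial or analytic systems there are deflation methods [8, 9] and a recent superlinear endgame for corank one [10]. Roots of sparse polynomial systems at toric infinity are treated by Huber and Verschelde [11], who extrapolate along homotopy paths, and by Malajovich [12], who applies Newton's method in charts built from the known supports.

In this paper, we first determine the actual rate of (2) at strongly semismooth, BD-regular roots with zero components (Theorem 1). We then construct an exponential method that converges superlinearly when $F$ is a semismooth function of some monomials and satisfies a partial regularity condition and a Hölder growth condition (Theorem 2). The method is given neither the monomials nor their number. We know of no earlier superlinear convergence theorem for this class. When the monomials are the coordinates, we obtain the Q-rates stated in [2] under weaker hypotheses than those of [2] (Theorem 3). For general monomials, the Q-rates hold in a weighted error, and we prove that they cannot be replaced by a one-step estimate for the residual (Proposition 1).

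Several ingredients are borrowed. Rank-truncated Newton steps are studied by Zeng [13]. The logarithmic threshold comes from the identification functions of Facchinei et al. [14]. In the setting of Theorem 3, our step is close to the active-set Gauss–Newton step of Daryina et al. [15]. Eck and Geyer [16] used approximate null vectors of the Fisher information to detect a limiting face in exponential families. Our additional idea is to move along the projection of $\log|x|$ onto the numerical kernel. Up to bounded factors, this cubes all vanishing monomials at once, without identifying any of them.

Section 2 collects the tools. Section 3 contains the method and its analysis. Section 4 gives examples and conclusions.

## 2 | PRELIMINARIES

Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm or its operator norm. The functions $\exp$, $\log$ and $|\cdot|$ act componentwise, $\circ$ is the componentwise product, and $\mathbf 1=(1,\dots,1)^T$. An index set used as a subscript selects components or rows, and an empty vector has norm zero. For $A\in R^{m\times n}$ with rows $a_i^T$ and $x>0$, put

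$$x^A=\exp(A\log x),\qquad\text{that is,}\qquad (x^A)_i=\prod_jx_j^{a_{ij}}.$$

The letters $c$ and $C$ denote positive constants that depend only on the problem and may change from line to line.

For a locally Lipschitz map $G$, the B-differential $\partial_BG(z)$ consists of the limits of Jacobians at points of differentiability tending to $z$. It is nonempty, compact and upper semicontinuous. Its convex hull is Clarke's generalized Jacobian $\partial G(z)$ [17]. The map is *BD-regular* at $z$ if every element of $\partial_BG(z)$ is nonsingular.

Given a point $z^*$, define the nondecreasing function

$$\omega(t)=\sup\left\{\frac{\|G(z)-G(z^*)-W(z-z^*)\|}{\|z-z^*\|}:\ 0<\|z-z^*\|\le t,\ W\in\partial G(z)\right\}, \tag{3}$$

with $\omega(0)=0$. If $G$ is semismooth at $z^*$, then $\omega(t)\to0$ as $t\to0$. If it is $p$-order semismooth, $0<p\le1$, then $\omega(t)=O(t^p)$; strong semismoothness is the case $p=1$ [3, 4]. Our convergence proofs use semismoothness only through these two facts.

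**Lemma 1** (Qi [4, Lemma 2.6]). *If $G$ is BD-regular at $z^*$, then for all $z$ near $z^*$ every $W\in\partial_BG(z)$ is nonsingular and $\|W^{-1}\|\le C$.*

**Lemma 2** (Clarke [17, corollary to Theorem 2.6.6]). *Let $F(x)=G(H(x))$, where $H$ is $C^1$ near $x$ and $G$ is Lipschitz near $H(x)$. For every $V\in\partial F(x)$ and every vector $g$, there is $W\in\partial G(H(x))$ such that $Vg=WH'(x)g$.*

## 3 | A SPLIT EXPONENTIAL ITERATIVE METHOD

The proof in [2] expands $\exp(h_i/x_i)$ about zero. When $x_i^*=0$, the exponent typically tends to $-1$ instead.

**Theorem 1.** *Let $F$ be $p$-order semismooth and BD-regular at a root $x^*$, and let $Z=\{i:x_i^*=0\}$ be nonempty. There are $\delta,\kappa>0$ such that, if*

$$0<\|x^{(0)}-x^*\|_\infty\le\delta,\qquad \min_{i\in Z}|x^{(0)}_i|\ge\kappa\|x^{(0)}-x^*\|_\infty^{1+p}, \tag{4}$$

*then (2) is well defined, converges to $x^*$, and satisfies*

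$$\lim_{k\to\infty}\frac{\|x^{(k+1)}-x^*\|}{\|x^{(k)}-x^*\|}=\frac1e .$$

*The set defined by (4) has Lebesgue density one at $x^*$.*

*Proof.* Put $\varepsilon_k=\|x^{(k)}-x^*\|_\infty$ and $r^{(k)}=x^{(k)}+h^{(k)}-x^*$. By Lemma 1, (3), and Taylor expansion in the components outside $Z$, there is $C_1$ such that, for small $\varepsilon_k$,

$$\|r^{(k)}\|_\infty\le C_1\varepsilon_k^{1+p},\qquad |x_i^{(k+1)}-x_i^*|\le C_1\varepsilon_k^{1+p}\quad(i\notin Z). \tag{5}$$

Choose $\delta$ so that (5) holds for $\varepsilon_k\le2\delta$, that $2\delta<|x_i^*|$ for $i\notin Z$, and that $C_1(2\delta)^p\le1/e$. Put $\kappa=8C_1/((1-e^{-p})\log2)$. For $i\in Z$, formula (2) gives

$$x_i^{(k)}=x_i^{(0)}e^{-k+t_{ik}},\qquad t_{ik}=\sum_{j<k}r_i^{(j)}/x_i^{(j)}.$$

We claim that $\varepsilon_k\le2e^{-k}\varepsilon_0$ and $|t_{ik}|\le\log2$ for all $k$ and all $i\in Z$. This is clear for $k=0$. If it holds up to $k$, then for $j\le k$

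$$\left|\frac{r_i^{(j)}}{x_i^{(j)}}\right|\le\frac{C_1(2e^{-j}\varepsilon_0)^{1+p}}{\frac12e^{-j}|x_i^{(0)}|}\le\frac{8C_1}{\kappa}e^{-pj}.$$

Summation gives $|t_{i,k+1}|\le\log2$, and hence $|x_i^{(k+1)}|\le2e^{-k-1}\varepsilon_0$ for $i\in Z$. By (5), the errors in the other components are at most $\varepsilon_k/e$. This proves the claim.

The same bound shows that $t_{ik}$ converges as $k\to\infty$. Thus $e^k(x_i^{(k)}-x_i^*)$ has a nonzero limit for $i\in Z$, while by (5) it tends to zero for $i\notin Z$. The limit $1/e$ follows. Finally, in the cube $\|x-x^*\|_\infty\le t\le\delta$, the points violating (4) occupy at most a fraction $n\kappa t^p$ of the volume. □

Outside the set (4), the iteration may diverge (Example 1). We therefore split the exponent into two parts. One step $x\mapsto x^+$ of the new method is defined as follows, for $x$ without zero components.

**Algorithm 1** (split exponential method). If $F(x)=0$, stop. Otherwise:

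1. Choose any $V\in\partial_BF(x)$. Put $J=V\operatorname{diag}(x)$ and $\theta=1/\log(1+\|F(x)\|^{-1})$.
2. Let $\nu$ be the number of singular values of $J$ not exceeding $\theta$. If exactly $\nu$ columns of $J$ have norm at most $\theta$, let $P$ be the orthogonal projector onto the corresponding coordinates. Otherwise, let $P$ be the orthogonal projector onto the right singular subspace of these $\nu$ singular values.
3. Let $d$ be the least-norm minimizer of $\|F(x)+J(d-P\mathbf 1)\|$ over $d\in\ker P$.
4. Set
$$x^+=x\circ\exp\big(d+2P\log|x|\big). \tag{6}$$

A step costs one function value, one element of the B-differential, one singular value decomposition and one linear least-squares problem. If $\nu=0$, then $P=0$ and the step is exactly (2).

We state the general hypothesis on the positive orthant. Other orthants reduce to it by changes of sign.

**Assumption 1.** There are a matrix $A\in R^{m\times n}$, a point $z^*$ in the closure of $\{x^A:x>0\}$, and an $R^n$-valued map $G$, Lipschitz on a ball $\|z-z^*\|<\delta_0$, with $G(z^*)=0$. Put

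$$N=\{i:z_i^*>0\},\qquad Z=\{i:z_i^*=0\},\qquad L=\operatorname{span}\{a_i:i\in N\}.$$

For some $c_0>0$ and $M\ge1$, and all $x>0$ with $\|x^A-z^*\|<\delta_0$:

- (a) $F(x)=G(x^A)$, and $G$ is semismooth at $z^*$;
- (b) $\|V\operatorname{diag}(x)g\|\ge c_0\|g\|$ for all $V\in\partial_BF(x)$ and $g\in L$;
- (c) $\|F(x)\|\ge c_0\|(x^A)_Z\|^M$.

*Remark 1.* Algorithm 1 uses none of $A,G,z^*,c_0,M$. The assumption holds with $M=1$ if $A$ is square and nonsingular, $F(x)=G(x^A)$, and $G$ is semismooth and BD-regular at a zero $z^*\ge0$. Indeed, $x\mapsto z=x^A$ is then a diffeomorphism of the positive orthant, so $V\operatorname{diag}(x)=W\operatorname{diag}(z)A$ with $W\in\partial_BG(z)$. Lemma 1 gives (b), and together with (3) it gives (c). The hypotheses of [2] correspond to $A=I$ in this special case.

For $x>0$ we write

$$z=x^A,\qquad \varepsilon=\|z-z^*\|,\qquad u=\|z_Z\|,\qquad v=\|z_N-z_N^*\|,\qquad \eta=v+u^{1/3}.$$

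A subscript $k$ or a superscript $+$ indicates evaluation at $x^{(k)}$ or $x^+$. Note that $\varepsilon\le\eta$ when $u\le1$, and that $\eta\to0$ if and only if $\varepsilon\to0$.

**Theorem 2** (Convergence theorem). *Let Assumption 1 hold. There are $\delta,C>0$ such that, for every $x^{(0)}>0$ with $\eta_0\le\delta$ and every choice of the matrices $V_k$, Algorithm 1 is well defined and can stop only at a point with $x^A=z^*$. Its iterates satisfy*

$$\eta_{k+1}\le C\big(\omega(\eta_k)+\eta_k\big)\eta_k\le\tfrac12\eta_k,\qquad \|F(x^{(k)})\|+\varepsilon_k\le C\eta_k. \tag{7}$$

*Thus $\eta_k\to0$ Q-superlinearly, while $F(x^{(k)})\to0$ and $(x^{(k)})^A\to z^*$ R-superlinearly. If $G$ is $p$-order semismooth at $z^*$, these rates have order at least $1+p$. In particular, they are quadratic if $G$ is strongly semismooth at $z^*$.*

The proof needs two lemmas. Let $K=\ker A_N=L^\perp$, and let $\Pi$ be the orthogonal projector onto $K$. The vector $\log z_N^*$ is a limit of vectors in the range of $A_N$, so there is a unique $\bar y\in L$ with $A_N\bar y=\log z_N^*$. Decompose

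$$y=\log x=\bar y+\xi+w,\qquad \xi\in L,\quad w\in K.$$

The component $w$ may be arbitrarily large, since the vanishing monomials may have very different sizes. Put $\ell(t)=t\log(1/t)$ and $\ell(0)=0$. On $[0,1/e]$, this function is increasing and $\ell(t)\ge t$.

**Lemma 3.** *Under Assumption 1, for all sufficiently small $\varepsilon$ we have $cv\le\|\xi\|\le Cv$ and*

$$\|J\|\le C,\qquad\|J\Pi\|\le Cu,\qquad\|Jw\|\le C\ell(u), \tag{8}$$

$$\|F(x)-J\xi\|\le\omega(\varepsilon)\varepsilon+C(v^2+u). \tag{9}$$

*Proof.* The first statement holds because $A_N\xi=\log z_N-\log z_N^*$ and $A_N$ is injective on $L$.

The derivative of $x\mapsto x^A$ is $\operatorname{diag}(z)A\operatorname{diag}(x)^{-1}$. By Lemma 2, for each $g\in R^n$ there is $W\in\partial G(z)$ with

$$Jg=W(z\circ Ag),\qquad\|W\|\le C. \tag{10}$$

This bounds $\|J\|$. For $g\in K$, the vector $z\circ Ag$ is supported on $Z$, which gives the bound on $J\Pi$. Next, $A_Zw=\log z_Z-A_Z(\bar y+\xi)$. Hence, for $i\in Z$,

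$$|z_i(Aw)_i|\le\ell(z_i)+Cz_i\le C\ell(u),$$

and (10) gives the bound on $Jw$.

Finally, for $i\in N$,

$$z_i(A\xi)_i=z_i\log(z_i/z_i^*)=z_i-z_i^*+O(v^2). \tag{11}$$

For $i\in Z$, both $z_i(A\xi)_i$ and $z_i-z_i^*$ are $O(u)$. Thus $z\circ A\xi=z-z^*+O(v^2+u)$, and (9) follows from (10) and (3). □

**Lemma 4.** *Under Assumption 1, if $\varepsilon$ is sufficiently small and $F(x)\ne0$, then*

$$\|Jg\|\ge c_0\|g\|\quad(g\in\ker P),\qquad\|P-\Pi\|\le Cu,\qquad\|(I-P)w\|\le C\ell(u). \tag{12}$$

*If $K$ is spanned by coordinate vectors, then $P=\Pi$.*

*Proof.* Since $\|F(x)\|\le C\varepsilon$, we have $\theta\to0$ as $\varepsilon\to0$. Also $u/\theta\to0$: this is trivial if $Z$ is empty, and otherwise (c) gives

$$u/\theta\le u\log(1+c_0^{-1}u^{-M}).$$

By (b), (8) and the minimax characterization of singular values, $\dim L$ singular values of $J$ are at least $c_0$, and the others are at most $Cu$. Therefore $\nu=\dim K$ for small $\varepsilon$.

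Let $e_j$ be a coordinate vector. If $e_j\in K$, then $\|Je_j\|\le Cu\le\theta$. If $e_j\notin K$, then for small $\varepsilon$

$$\|Je_j\|\ge c_0\|(I-\Pi)e_j\|-Cu>\theta.$$

So the first alternative in Step 2 occurs exactly when $K$ is spanned by coordinate vectors. In that case $P=\Pi$, and (12) follows from (b).

In the second alternative, $\ker P$ is the right singular subspace of the singular values that are at least $c_0$. This gives the first part of (12). The vectors $JPg$ and $J(I-P)g$ are orthogonal, so

$$c_0\|(I-P)g\|\le\|Jg\|\qquad\text{for all }g\in R^n.$$

By (8), $\|(I-P)w\|\le C\ell(u)$ and $\|(I-P)\Pi\|\le Cu$. Both projectors have rank $\nu$, and hence, in the Frobenius norm,

$$\|P-\Pi\|_{\rm F}^2=2\nu-2\operatorname{tr}(P\Pi)=2\|(I-P)\Pi\|_{\rm F}^2\le Cu^2.\qquad\square$$

*Proof of Theorem 2.* Let $\varepsilon$ be small. If $F(x)=0$, then $u=0$ by (c). Condition (b) and Lemma 3 then give $cv\le\omega(v)v+Cv^2$, so $v=0$ and $z=z^*$.

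Suppose that $F(x)\neq0$. We compare $d$ with $\bar d=-(I-P)\xi\in\ker P$, whose residual in Step 3 is

$$r=F(x)+J(\bar d-P\mathbf 1)=F(x)-J\xi+JP(\xi-\mathbf 1). \tag{13}$$

By (8) and (12), $\|JP\|\le\|J\Pi\|+\|J\|\|P-\Pi\|\le Cu$. Hence (9) gives

$$\|r\|\le\omega(\varepsilon)\varepsilon+C(v^2+u).$$

The residual of $d$ has norm at most $\|r\|$, so $\|J(d-\bar d)\|\le2\|r\|$. By (12),

$$\|d-\bar d\|\le2\|r\|/c_0. \tag{14}$$

Formula (6) says that $y^+=y+d+2Py$. Using $\xi+\bar d=P\xi$ and $\Pi\bar y=\Pi\xi=0$, we obtain

$$y^+=\bar y+3w+\zeta,\qquad \zeta=(d-\bar d)+(P-\Pi)(2\bar y+3\xi)-2(I-P)w. \tag{15}$$

By (12) and (14), $\|\zeta\|\le C(\omega(\varepsilon)\varepsilon+v^2+\ell(u))$. Multiplying the first identity in (15) by $A_N$ and by $A_Z$ gives

$$\log z_N^+=\log z_N^*+A_N\zeta,\qquad \log z_Z^+=3\log z_Z-A_Z(2\bar y+3\xi-\zeta).$$

The last term is bounded. Consequently,

$$v^+\le C\|\zeta\|\le C\big(\omega(\varepsilon)\varepsilon+v^2+\ell(u)\big),\qquad u^+\le Cu^3. \tag{16}$$

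Now $\varepsilon\le\eta$, $v\le\eta$, and $u\le\ell(u)\le Cu^{2/3}\le C\eta^2$. Therefore

$$\eta^+=v^++(u^+)^{1/3}\le C(\omega(\eta)+\eta)\eta .$$

Choose $\delta$ so that the preceding estimates hold for $\eta\le\delta$ and $C(\omega(\delta)+\delta)\le1/2$. Then $x^+>0$ and $\eta^+\le\eta/2$, so the argument can be repeated. The second part of (7) follows from $\|F(x)\|\le C\varepsilon\le C\eta$. The rates follow from (7). □

When the monomials are the coordinates, the term $P\mathbf 1$ in Step 3 removes the need for a weighted error.

**Theorem 3.** *Let $F$ be semismooth at a root $x^*$, and put $Z=\{i:x_i^*=0\}$. Suppose that*

- *(i) in every $V\in\partial_BF(x^*)$, the columns with indices outside $Z$ are linearly independent;*
- *(ii) $\|F(x)\|\ge c\|x_Z\|^M$ near $x^*$, for some $c>0$ and $M\ge1$.*

*Both conditions hold if $F$ is BD-regular at $x^*$. From every point near $x^*$ without zero components, Algorithm 1 either stops at $x^*$ or converges to $x^*$ Q-superlinearly. If $F$ is $p$-order semismooth at $x^*$, then*

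$$\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^{1+p}.$$

*If $Z$ is empty, the iterates coincide with those of (2).*

*Proof.* BD-regularity clearly implies (i), and it implies (ii) with $M=1$ by Lemma 1 and (3).

The algorithm preserves each open orthant. Changing the signs of variables changes neither $J$ nor $\log|x|$. We may thus assume that $x^{(0)}>0$ and $x^*\ge0$. Assumption 1 then holds with $A=I$, $G=F$ and $z^*=x^*$. Here (b) follows from (i), the compactness and upper semicontinuity of $\partial_BF$, and $x_N^*>0$.

The space $K$ is spanned by the coordinate vectors indexed by $Z$, so $P=\Pi$ by Lemma 4. Formulas (13) and (15) become

$$r=F(x)-V\big(x\circ(\xi+\Pi\mathbf 1)\big),\qquad\zeta=d-\bar d .$$

For $i\in Z$, the $i$th component of $x\circ(\xi+\Pi\mathbf 1)$ equals $x_i=x_i-x_i^*$. For $i\in N$, it equals $x_i-x_i^*+O(v^2)$ by (11). Hence $\|r\|\le\omega(\varepsilon)\varepsilon+Cv^2$. By (14) and (16),

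$$\varepsilon^+\le C\|\zeta\|+Cu^3\le C(\omega(\varepsilon)+\varepsilon)\varepsilon .$$

Since $\varepsilon=\|x-x^*\|$, this proves the rates. If $Z$ is empty, then $P=0$. □

Thus the theorem of [2] is correct for roots without zero components, and Algorithm 1 extends it to the remaining roots.

One may ask whether Theorem 2 could also give a one-step estimate for the residual. No measurable rule based on a single evaluation can do so, even with a fixed contraction factor. For $\alpha\in R^3$ and $x>0$, consider

$$F_\alpha(x)=\big(x_1,\ \log x_2+\alpha_1\log x_1+\alpha_2+\alpha_3x_1\big)^T.$$

By Remark 1, this map satisfies Assumption 1 with $z=(x_1,x_1^{\alpha_1}x_2)$, $z^*=(0,e^{-\alpha_2})$, and the analytic map $G(z)=(z_1,\log z_2+\alpha_2+\alpha_3z_1)^T$.

**Proposition 1.** *Let $x^+=\Psi(x,F(x),F'(x))$ be any Borel rule with values in the open positive quadrant, and let $0<q<1$. There is $\alpha$ such that $\|F_\alpha(x^+)\|>q\|F_\alpha(x)\|$ at points $x$ with $x^A$ arbitrarily close to $z^*$.*

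*Proof.* For $t=1/j$, let $x(\alpha,t)$ be the unique point with $F_\alpha(x)=(t,0)^T$. Let $S_j$ be the Borel set of those $\alpha$ for which the step from $x(\alpha,t)$ gives $\|F_\alpha(x^+)\|\le qt$. If the proposition is false, every $\alpha$ lies in $S_j$ for all large $j$. By dominated convergence, the measure of $B\setminus S_j$ then tends to zero for each bounded box $B$.

Put $\varphi(s)=s-1-\log s$, fix $\gamma>2q/\varphi(q)$, and let $\tau_j=\gamma(-t,\ t\log t-t,\ 1)$. These vectors are bounded. So for large $j$ there is $\alpha\in[0,1]^3$ such that both $\alpha$ and $\alpha+\tau_j$ lie in $S_j$. We have

$$F_{\alpha+\tau_j}(x)-F_\alpha(x)=\big(0,\ \gamma t\,\varphi(x_1/t)\big)^T,$$

which vanishes together with its derivative when $x_1=t$. The rule therefore receives the same data for both problems and returns the same $x^+$. Membership in $S_j$ gives $x_1^+\le qt$ and $\gamma t\,\varphi(x_1^+/t)\le2qt$. Since $\varphi$ decreases on $(0,1)$, we get $\gamma\varphi(q)\le2q$, a contradiction. □

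## 4 | EXAMPLES AND CONCLUSIONS

**Example 1** (divergence of (2)). The analytic map $F(x)=((x_1+x_2^2)e^{-x_1},\ x_2)^T$ has the unique root $0$, and $F'(0)=I$. In (2),

$$h_1=\frac{x_2^2-x_1}{1-x_1-x_2^2},\qquad x_2^+=x_2/e.$$

Starting from $(t^3,t)$ with small $t>0$, we get $x_1^{(1)}\ge t^3e^{1/t-1}>1$. Whenever $x_1>1$ and $|x_2|\le1/2$, we have $h_1>1$, and so $x_1^+\ge x_1+h_1>x_1+1$. Thus (2) diverges to infinity from points arbitrarily close to the root. Near the root, Algorithm 1 has $P=I$ and gives $x_i^+=x_i^3$.

**Example 2** (a hidden irrational exponent). For $x>0$, let

$$F(x)=\big(x_1^{1/3},\ 2(z_2-1)+|z_2-1|+x_1\big)^T,\qquad z_2=x_2x_1^{-\sqrt2}.$$

This map has no continuous extension to the origin, but it tends to zero along the curve $x_2=x_1^{\sqrt2}$. Newton's method gives $x_1^+=-2x_1$ and leaves the domain. Method (2) divides the first residual by exactly $e$ at each step. Remark 1 applies with $z=(x_1^{1/3},z_2)$ and $z^*=(0,1)$, and $G$ is strongly semismooth. If $z^{(0)}$ is close to $z^*$, Algorithm 1 therefore drives both $F(x^{(k)})$ and $x^{(k)}$ to zero R-quadratically.

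Assumption 1 also holds at the isolated roots of almost every sparse system, including those on the boundary or at infinity. Fix $A\in R^{m\times n}$ and sets $S_1,\dots,S_n\subset\{1,\dots,m\}$. Let $T$ be the closure of $\{x^A:x>0\}$, and put

$$G_i(z)=\sum_{j\in S_i}c_{ij}z_j,\qquad F(x)=G(x^A).$$

**Proposition 2.** *For almost all coefficients $c_{ij}$, Assumption 1 holds at every isolated zero of $G|_T$, and so Theorem 2 gives local R-quadratic convergence. For almost every real polynomial system with prescribed supports, Theorem 3 gives local Q-quadratic convergence at every isolated real root, singular or not.*

*Proof.* For $N\subset\{1,\dots,m\}$, define a map $\phi$ on $L=\operatorname{span}\{a_j:j\in N\}$ by

$$\phi_i(y)=\sum_{j\in S_i\cap N}c_{ij}e^{a_j^Ty},$$

keeping only those $i$ for which $S_i\cap N\ne\emptyset$. Its derivative with respect to the coefficients is surjective. By the parametric form of Sard's theorem, zero is a regular value of $\phi$ for almost all coefficients, simultaneously for all $N$. Fix such coefficients.

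Let $z^*$ be an isolated zero of $G|_T$ with support $N$. Then $\phi(\bar y)=0$. Each zero $y\in L$ of $\phi$ gives a zero $z^*\circ\exp(A(y-\bar y))\in T$ of $G$, and this correspondence is continuous and injective. So $\bar y$ is an isolated zero of $\phi$, and the surjective map $\phi'(\bar y)$ must also be injective. As $x^A\to z^*$, the restriction of $J$ to $L$ tends to $\phi'(\bar y)$, supplemented by zero rows. This proves (b). Condition (a) is clear because $G$ is linear.

The set $T$ is definable in the real field expanded by all real power functions, which is a polynomially bounded o-minimal structure. In such a structure the Łojasiewicz inequality holds [18]: if $f,g$ are continuous and definable on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^M\le C|f|$ for some $M,C$. Applying it to $\|G(z)\|$ and $\|z_Z\|$ on the intersection of $T$ with a small closed ball about $z^*$ gives (c).

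For polynomial systems, apply the first part in each orthant; changes of sign preserve the measure on the coefficients. Take as rows of $A$ the exponents of the system together with the coordinate vectors. Then $T$ is a graph over the closed orthant, and $L$ is spanned by the $e_i$ with $x_i^*\ne0$. By continuity, (b) and (c) give conditions (i) and (ii) of Theorem 3. □

For a class of monotone equations, no genericity is needed.

**Proposition 3.** *Let $F(x)=\sum_{i=1}^m\psi_i((x^A)_i)\,a_i-b$. Suppose that each $\psi_i:R\to R$ is strongly semismooth, $\psi_i(0)=0$, $\partial\psi_i(t)\subset(0,\infty)$ for $t\ge0$, and $\psi_i(t)\to\infty$ as $t\to\infty$. If $\inf_{x>0}\|F(x)\|=0$, then the residuals of Algorithm 1 tend to zero R-quadratically from every $x^{(0)}>0$ with sufficiently small residual, whether or not the infimum is attained.*

*Proof.* The vector $b$ lies in the closed cone generated by the $a_i$. A solvable pair of dual linear programs has a strictly complementary solution [19]. Apply this to minimizing zero subject to $A^T\lambda=b$, $\lambda\ge0$. We obtain a feasible $\lambda$ and a vector $\bar w$ such that $A\bar w\le0$, with $a_i^T\bar w=0$ exactly when $\lambda_i>0$. Let $N$ be the support of $\lambda$ and $Z$ its complement. The function

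$$\phi(y)=\sum_{i\in N}\int_0^{a_i^Ty}\big(\psi_i(e^t)-\lambda_i\big)\,dt$$

is strictly convex and coercive on $L=\operatorname{span}\{a_i:i\in N\}$. Let $\bar y$ be its minimizer. Then $z^*=\lim_{t\to\infty}\exp(A(\bar y+t\bar w))$ has support $N$ and is a zero of the strongly semismooth map $G(z)=\sum_i\psi_i(z_i)a_i-b$. This gives (a).

By the sum and chain rules for generalized gradients, $g^TJg=\sum_i\gamma_iz_i(a_i^Tg)^2$ for some $\gamma_i\in\partial\psi_i(z_i)$. Near $z^*$, this is at least $c\|g\|^2$ for $g\in L$, which gives (b). Since $\bar w^Tb=0$ and $\psi_i(t)\ge c\min(t,1)$ for $t\ge0$, every $x>0$ satisfies

$$-\bar w^TF(x)=\sum_{i\in Z}|a_i^T\bar w|\,\psi_i(z_i)\ge c\min(u,1).$$

This gives (c) with $M=1$.

If $F(x)\to0$, the last inequality shows that $u\to0$. Then

$$\nabla\phi\big((I-\Pi)\log x\big)=F(x)-\sum_{i\in Z}\psi_i(z_i)a_i\to0,$$

so $(I-\Pi)\log x\to\bar y$ by strict convexity and coercivity. Thus a small residual forces a small $\eta$, and Theorem 2 applies. □

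For linear $\psi_i$, this class contains the matrix scaling equations, including those that can be solved only in the limit. It also contains the likelihood equations of Poisson log-linear models, including those with no maximum likelihood estimate.

In conclusion, at a strongly semismooth, BD-regular root, iteration (2) is locally superlinear exactly when the root has no zero component. Splitting the exponent removes this restriction without further evaluations of $F$ or its B-differential. Under Assumption 1, it also gives superlinear convergence at singular roots, at non-Lipschitz boundary roots and at roots at infinity, with no knowledge of the exponents. The results are local and assume exact arithmetic. For general $A$, it is the monomials and the residuals that converge, while the points $x^{(k)}$ may be unbounded.
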